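\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bs}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\tx}{\tilde x}

\title{Implicit Bias of SGD in Multivariate ReLU Networks:\\ Existence and Width of the Vanishing-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an infinitely wide two-layer ReLU network trained by noisy SGD with weight decay on $M$ points of $\br^d$. Liang, Jacobs and Mont\'ufar proved that, as the noise and a truncation of the neurons are removed, every accumulation point of the predictor is piecewise affine with at most $2\cp-1$ kink hyperplanes, where $\cp$ counts the linear dichotomies of the inputs. They left open whether the limit exists, even for $d=1$, and whether the bound is tight. We prove that the limit exists for every data set if and only if $d\le2$. In every dimension the accumulation points minimize a total variation problem, also when the weight decay vanishes. If no optimal direction has its kink at a training input, the limit exists and is the minimizer with the largest sum of cube roots of the neuron masses. Finally, we improve the bound to $\frac32\cp+O(M^{d-1})$ and construct data on which the limit has $\lfloor M/(4d)\rfloor^d$ kink hyperplanes. The worst-case effective width is therefore of order $M^d$ for fixed $d$, although a minimizer with $M$ neurons always exists.
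\end{abstract}

\section{Introduction}

A wide network can fit its training data in many ways, and the theory of implicit bias asks which fit an algorithm returns. For two-layer networks trained by noisy stochastic gradient descent (SGD) with weight decay, mean-field theory gives an implicit answer: the distribution of the neurons converges to the minimizer of a free energy \citep{mei}. That theory requires positive noise and bounded neurons. To describe ReLU networks at small noise, one has to send both the inverse temperature $\beta$ and a truncation level $m$ to infinity.

\citet{ljm}, extending the univariate work of \citet{skm}, showed that all accumulation points in this limit are piecewise affine. They bounded the number of kink hyperplanes by $2\cp-1$, where $\cp$ is the number of linear dichotomies of the inputs. Two questions are raised in their paper and left unanswered: \emph{Does the predictor converge, and can it really have that many kinks?}

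\paragraph{Main Contributions}
We work in the model of \citet{ljm} and strengthen their main theorem as follows.
\begin{itemize}
\item Theorem~\ref{thm:structure} identifies every accumulation point as a minimizer of a total variation problem and lowers the bound on the number of hyperplanes to $\frac32\cp+O(M^{d-1})$. It allows vanishing weight decay and arbitrarily slow growth of $m$. It also gives alignment of the weights without assuming Wasserstein convergence.
\item Theorem~\ref{thm:exist} settles the existence question. For $d\le2$ the predictor and the stationary measure converge on every data set. For each $d\ge3$ there are 16 data points on which the predictor has no limit.
\item Theorem~\ref{thm:select} computes the limit in every dimension under a regularity condition. The noise selects the minimizer that \emph{maximizes} the sum of the cube roots of the neuron masses.
\item Theorem~\ref{thm:sharp} shows that the limit can have $\lfloor M/(4d)\rfloor^d$ kink hyperplanes. This matches the upper bound up to a factor depending only on $d$.
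\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. The theorems are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}. Section~\ref{sec:proof} contains the arguments that apply to arbitrary data. The appendices contain the Laplace estimates and the two constructions.

\section{Related Work}\label{sec:related}

\paragraph{Mean-Field Networks at Low Temperature}
The closest results are those of \citet{skm} and \citet{ljm}. Both estimate the Hessian of the predictor, and neither proves convergence. We use instead the finite-dimensional dual of the free energy, which appears in \citet{nws}. \citet{hrss} proved $\Gamma$-convergence of the free energy for a fixed continuous objective. A statement of that kind locates the accumulation points but does not choose among them.

\paragraph{Minimizers of the Static Problem}
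\citet{db} and \citet{dbc} proved that all minimizers of the total variation problem are finitely supported, the latter using dual certificates in the sense of \citet{dp}. The polyhedral structure of the optimal set, and examples of non-uniqueness, are given by \citet{mp} and \citet{kmp}. We take this description as our starting point.

\paragraph{Selection Among Minimizers}
Selection of ground states by Laplace's method is classical \citep{hwang}, and zero-temperature limits can fail to exist in lattice systems \citep{er,ch}. The use of o-minimality to prove that a penalized path converges is due to \citet{gp}, who applied it to central paths. In diagonal linear networks, small initialization selects among $\ell^1$ minimizers by maximizing an entropy or a concave power \citep{wah,ms}. Theorem~\ref{thm:select} has a similar form but a different cause. Entropic effects of Langevin dynamics at finite width are studied by \citet{plso}.

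\section{Preliminaries}\label{sec:prelim}

\subsection{The Stationary Measure}

Fix distinct inputs $\cx=\{x_j\}_{j=1}^M\subset\br^d$ and labels $y\in\br^M$. For a function $h$, let $h(\cx)=(h(x_j))_j$. Write $\tx=(x,1)$, $z=(w,b)$ and $\theta=(a,z)\in\br^D$, where $D=d+2$. The ReLU neuron and its truncation are
\[
\sigma(x,\theta)=a(\tx^\top z)_+,\qquad \sigma^m(x,\theta)=a^m(x^\top w^m+b)_+^m .
\]
Here $v^m$ is the projection of $v$ onto the ball of radius $m$. The function $(\cdot)^m_+$ is bounded, $1$-Lipschitz, and equal to $(\cdot)_+$ on $(-\infty,m^2]$. Put $\theta^m=(a^m,w^m,b)$. If $\|\tx\|\le m/2$, then
\begin{equation}\label{eq:trunc}
\begin{aligned}
&\sigma^m(x,\theta)=\sigma(x,\theta^m)&&\text{if } b\le m^2/2,\\
&|\sigma^m(x,\theta)|,\ |\sigma(x,\theta^m)|\le 2mb\le4\|\theta\|^2/m&&\text{if } b>m^2/2 .
\end{aligned}
\end{equation}
In particular, $\sigma^m(x,\theta)=\sigma(x,\theta)$ for such $x$ when $\|\theta\|\le m$.

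For a triple $\alpha=(\beta,\lambda,m)$ of positive numbers, the free energy of a probability density $\rho$ is
\[
\frac1{2M}\sum_{j}\Big(\int\sigma^m(x_j,\theta)\,d\rho-y_j\Big)^2+\frac\lambda2\int\|\theta\|^2d\rho+\frac1\beta\int\rho\log\rho .
\]
It has a unique minimizer $\rho_\alpha$, with predictor $h_\alpha(x)=\int\sigma^m(x,\theta)\,d\rho_\alpha$. Let $\kappa=\beta\lambda$ and $\gamma_\kappa=N(0,\kappa^{-1}I_D)$. The minimizer satisfies
\begin{equation}\label{eq:gibbs}
\frac{d\rho_\alpha}{d\gamma_\kappa}=\frac{f^m_{p_\alpha}}{Z_\alpha(p_\alpha)},\qquad
f^m_p=\exp\Big(\kappa\sum_jp_j\sigma^m(x_j,\cdot)\Big),\qquad
p_\alpha=\frac{y-h_\alpha(\cx)}{M\lambda},
\end{equation}
where $Z_\alpha(p)=\int f_p^m\,d\gamma_\kappa$; see \citet[Lemmas 10.2--10.4]{mei} and \citet[Section 6.2]{ljm}.

Our theorems concern $\rho_\alpha$ and $h_\alpha$, which are denoted $\rho^*_{\beta,\lambda,m}$ and $h^*_{\beta,\lambda,m}$ by \citet{ljm}. By their Theorem~1 and Lemma~3, $h_\alpha$ is the output of noisy SGD with a smoothed version of $\sigma^m$, once the width and the training time tend to infinity and the smoothing is removed. Their standing Assumption~2 includes $\beta\lambda>\log(1/\lambda)$ and $m>\exp(2C_2\beta+2)$, for a constant $C_2>0$.

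Let $\cd_\lambda(p)=p^\top y-\frac{M\lambda}2\|p\|^2$. By \eqref{eq:gibbs}, $p_\alpha$ is the critical point, and hence the maximizer, of the $M\lambda$-strongly concave function $\cd_\lambda-\kappa^{-1}\log Z_\alpha$. Since $\sigma^m$ is odd in $a$, Jensen's inequality gives $Z_\alpha\ge1=Z_\alpha(0)$. Comparison with $p=0$ yields
\begin{equation}\label{eq:Z}
0\le\log Z_\alpha(p_\alpha)\le\kappa\,p_\alpha^\top y .
\end{equation}

\subsection{The Total Variation Problem}

For a signed measure $\mu$ on $\bs^d$, let $h_\mu(x)=\int(\tx^\top u)_+\,d\mu(u)$ and
\[
J_\lambda(\mu)=\|\mu\|_{\rm TV}+\frac1{2M\lambda}\|h_\mu(\cx)-y\|^2 .
\]
For $\lambda=0$, the second term stands for the constraint $h_\mu(\cx)=y$. For $p\in\br^M$, let
\[
g_p(z)=\sum_jp_j(\tx_j^\top z)_+,\qquad \|p\|_*=\max_{\bs^d}|g_p| .
\]
This is a norm, because the summands of $g_p$ have their kinks on distinct hyperplanes.

If $\|p\|_*\le1$, the \emph{contact set} of $p$ is $E(p)=\{u\in\bs^d:|g_p(u)|=1\}$. It is finite by Proposition~\ref{prop:count}. The \emph{sign} of a contact $u$ is $s_u=g_p(u)$. For $c\in[0,\infty)^{E(p)}$, we write $\mu_c=\sum_uc_us_u\delta_u$ and $h_c=h_{\mu_c}$, and we call $c_u$ the \emph{mass} of the neuron $u$.

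A \emph{certificate} is a maximizer $p^*$ of $\cd_\lambda$ on $\{\|p\|_*\le1\}$. It is unique if $\lambda>0$. Fix one, and put
\[
E=E(p^*),\qquad \cc=\{c\in[0,\infty)^E: h_c(\cx)=y-M\lambda p^*\}.
\]
The next lemma is standard duality; see \citet[Section 2.1]{dbc}.

\begin{lemma}\label{lem:dual}
Let $\lambda\ge0$. The set $\cc$ is a nonempty compact polytope, and the minimizers of $J_\lambda$ are exactly the measures $\mu_c$ with $c\in\cc$. Conversely, suppose that $\|p\|_*\le1$, $c\in[0,\infty)^{E(p)}$ and $y=h_c(\cx)+M\lambda p$. Then $p$ is a certificate and $\mu_c$ is a minimizer.
\end{lemma}

\begin{proof}
For $\|p\|_*\le1$,
\[
J_\lambda(\mu)-\cd_\lambda(p)=\Big(\|\mu\|_{\rm TV}-\int g_p\,d\mu\Big)+\frac1{2M\lambda}\|h_\mu(\cx)-y+M\lambda p\|^2\ge0,
\]
with the same convention at $\lambda=0$. Equality holds exactly when $\mu=\mu_c$ for some $c\ge0$ with $h_c(\cx)=y-M\lambda p$. By optimality, $y-M\lambda p^*$ lies in the normal cone of the unit ball at $p^*$. That cone is generated by the vectors $(s_u(\tx_j^\top u)_+)_j$, $u\in E$, so $\cc\ne\varnothing$. Finally, $\cc$ is bounded, since every $c\in\cc$ satisfies
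\begin{equation}\label{eq:mass}
\textstyle\sum_uc_u=p^{*\top}h_c(\cx)=p^{*\top}y-M\lambda\|p^*\|^2 .
\end{equation}
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Structure of the Accumulation Points}

Let $\cp$ be the number of unordered partitions of $\cx$ into two parts, one possibly empty, that an affine function separates strictly. Let $\|y\|_\cx=\max_{\|p\|_*\le1}p^\top y$. This is the least total variation of an interpolant.

\begin{theorem}[Accumulation Points Are Minimizers]\label{thm:structure}
Let $m_n\to\infty$, $\beta_n\lambda_n\to\infty$ and $\lambda_n\to\bar\lambda\in[0,\infty)$. Let $E$ and $\cc$ correspond to $\bar\lambda$.
\begin{enumerate}
\item[(i)] Every subsequence has a further subsequence and a point $c\in\cc$ such that $h_{\alpha_n}\to h_c$ locally uniformly and
\begin{equation}\label{eq:hom}
\int\varphi\,d\rho_{\alpha_n}\to\sum_{u\in E}c_u\,\varphi(s_u,u).
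\end{equation}
Here $\varphi$ is any positively $2$-homogeneous Borel function that is bounded on the unit sphere and continuous at the points $(s_u,u)$. If $\bar\lambda>0$, then also $p_{\alpha_n}\to p^*$.
\item[(ii)] Every weak accumulation point of $\rho_{\alpha_n}$ is supported on the origin and the rays through the points $(s_u,u)$, $u\in E$.
\item[(iii)] All the functions $h_c$, $c\in\cc$, are affine on the cells of one arrangement of
\begin{equation}\label{eq:count}
K\le\min\Big\{2\cp-1,\ \frac32\cp+\frac12\sum_{i=0}^{d-1}\binom{M-1}{i}\Big\}
\end{equation}
hyperplanes. Moreover, $\|h_c\|_{\rm Lip}\le\min\{\|y\|_\cx,\ \|y\|^2/(4M\bar\lambda)\}$, the second term being omitted if $\bar\lambda=0$.
\end{enumerate}
For $\bar\lambda=0$, the certificate in (ii) may depend on the accumulation point.
\end{theorem}

In particular, the predictor converges whenever $J_{\bar\lambda}$ has a unique minimizer. The difficulty in the results below comes from data for which it does not.

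\subsection{Existence of the Limit}

\begin{theorem}[The Limit Always Exists If and Only If $d\le2$]\label{thm:exist}
Fix $\lambda>0$.
\begin{enumerate}
\item[(i)] Let $d\le2$ and let the data be arbitrary. As $\beta\to\infty$ with $m\ge\beta^3$, the measure $\rho_\alpha$ converges weakly, and $h_\alpha$ converges locally uniformly to a function $h^*_\lambda\in\{h_c:c\in\cc\}$. As $\lambda\downarrow0$, the function $h^*_\lambda$ converges pointwise to an interpolant of least total variation.
\item[(ii)] Let $d\ge3$. There are a data set of size $16$ and a point $x^\circ\in\br^d$ such that, as $\beta,m\to\infty$,
\[
h_\alpha(x^\circ)\to9\quad\text{if }\log m=O(\beta),\qquad
h_\alpha(x^\circ)\to10\quad\text{if }\beta^{-1}\log\log m\to\infty .
\]
For these data, no sequence $\rho_{\alpha_n}$ with $\beta_n\to\infty$ and $m_n\ge\beta_n$ converges in the $2$-Wasserstein distance.
\end{enumerate}
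\end{theorem}

Assumption~2 of \citet{ljm} implies $m\ge\beta^3$ for large $\beta$. Whatever its constants, it is satisfied for large $\beta$ both by $m=e^{C\beta}$ with $C$ large and by $m=\exp(\exp\beta^2)$. Theorem~\ref{thm:exist} thus answers the question in their Section~3.2 in the regime in which it was posed.

\subsection{The Selected Minimizer}

Call the data \emph{regular at $\lambda$} if $\tx_j^\top u\ne0$ for all $j$ and all $u\in E$.

\begin{theorem}[Cube-Root Rule]\label{thm:select}
Let $d\ge1$, let the data be regular at $\lambda>0$, and let
\[
c^*=\operatorname*{arg\,max}_{c\in\cc}\ \sum_{u\in E}c_u^{1/3}.
\]
As $\beta\to\infty$ with $m\ge\beta^3$, we have $h_\alpha\to h_{c^*}$ locally uniformly. Moreover, $\rho_\alpha$ converges in the $2$-Wasserstein distance to
\[
\rho^*=\sum_{u:\,c^*_u>0}\pi_u\operatorname{Law}\Big(\sqrt{c_u^*/\pi_u}\;|G|\,(s_u,u)\Big),\qquad
\pi_u=\frac{(c_u^*)^{1/3}}{\sum_v(c_v^*)^{1/3}},
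\]
where $G\sim N(0,1)$, and $\rho^*=\delta_0$ if $c^*=0$. Every neuron used by some minimizer has positive mass in $c^*$.
\end{theorem}

For example, take $d=1$, inputs $\pm\sqrt3$, and both labels equal to $3+\lambda$. Then $p^*=(\frac12,\frac12)$, and the contacts are $u_0=(0,1)$ and $u_\pm=\frac12(\pm\sqrt3,1)$. The polytope $\cc$ is given by $c_+=c_-$ and $c_0+2c_+=3$. The constant function $3$ is a minimizer with a single neuron. The rule selects $c^*=(1,1,1)$ instead, so the limit is
\[
1+\tfrac12(1+\sqrt3x)_++\tfrac12(1-\sqrt3x)_+ .
\]

\subsection{Sharpness of the Width Bound}

\begin{theorem}[Effective Width of Order $M^d$]\label{thm:sharp}
Let $d\ge1$, $M\ge4d$ and $\lambda>0$. There is a data set of size $M$ in $\br^d\times\br$, regular at $\lambda$, for which the limit $h_{c^*}$ has exactly $\lfloor M/(4d)\rfloor^d$ kink hyperplanes. If $M\ge2d(d+1)$, every input configuration in some nonempty open set admits labels, again regular at $\lambda$, for which the number is $\lfloor M/(2d(d+1))\rfloor^d$.
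\end{theorem}

By \citet{cover}, $\cp\le\sum_{i\le d}\binom{M-1}i\le(eM/d)^d$. Hence, for all $M\ge4d$, the largest possible number of kink hyperplanes lies between $(M/(8d))^d$ and $2(eM/d)^d$.

\section{Discussion of the Main Results}\label{sec:discussion}

\paragraph{The Role of the Input Dimension}
The following heuristic explains the threshold; the proofs do not rely on it. Suppose that the kink of a neuron is pinned at $r$ affinely independent inputs, so that $r\le d$. In units where $\kappa=1$, a neuron of size $a$ is confined to a width $1/a$ in $r$ directions. Its contribution to the second moment behaves like $\int_1^\infty a^{2-r}e^{-\Delta a^2}da$ for a small $\Delta$. For $r\le2$ this diverges as a power of $1/\Delta$, so neurons of polynomial size carry the predictor and the truncation is never reached. For $r=3$ the divergence is logarithmic. The relevant neurons are then so large that even an exponentially growing $m$ changes the selection.

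\paragraph{The Role of the Noise}
A vertex of $\cc$ has at most $M$ nonzero coordinates, so a minimizer with at most $M$ neurons always exists. On regular data, weight decay alone accounts for the collapse to finite width. Among the solutions it leaves, the noise chooses one of largest width.

\paragraph{Comparison with \citet{ljm}}
Theorem~\ref{thm:structure} implies their Theorems~4 and~5. For inputs in general position and fixed $d$, the bound \eqref{eq:count} is $(\frac32+o(1))\cp$. For $d=1$ it gives $(3M+1)/2$ in place of $2M-1$. Their Lipschitz bound, $2(d+2)+2\|y\|^2/(M\bar\lambda)$, diverges as $\bar\lambda\to0$, whereas ours stays bounded. They exclude $\bar\lambda=0$, a case that \citet{skm} had treated for $d=1$. Their alignment theorem assumes $2$-Wasserstein convergence. Theorem~\ref{thm:select} verifies this assumption for regular data, and Theorem~\ref{thm:exist}(ii) shows that it can fail along every admissible sequence with the given $\lambda$.

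\section{Proof of the Main Results}\label{sec:proof}

Sections~\ref{sec:counting} and~\ref{sec:conc} prove Theorem~\ref{thm:structure}. Section~\ref{sec:untrunc} replaces $\rho_\alpha$ by a measure that does not depend on $m$, and Section~\ref{sec:low} shows that this measure converges when $d\le2$. The remaining statements need a local analysis at the contacts or an explicit construction, and are proved in the appendices. Constants in $\lesssim$ and $O(\cdot)$ may depend on the data, and on $\lambda$ when $\lambda$ is fixed.

\subsection{Counting the Contacts}\label{sec:counting}

\begin{proposition}\label{prop:count}
If $\|p\|_*\le1$, then $|E(p)|\le2\cp-1$. The number $K$ of distinct hyperplanes $\{x:\tx^\top u=0\}$, $u\in E(p)$, satisfies \eqref{eq:count}.
\end{proposition}

\begin{proof}
The first bound follows the count in \citet{ljm}. The hyperplanes $\tx_j^\perp$ divide $\br^{d+1}$ into $2\cp$ closed convex \emph{sectors}, and $g=g_p$ is linear on each of them. A sector contains at most one contact of each sign, since two contacts $u\ne u'$ of the same sign would give $|g(u+u')|=2>\|u+u'\|$.

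If a contact $u$ is interior to a sector, the gradient of $g$ on that sector is $s_uu$. The only other possible contact there is $-u$, which lies outside the sector. So an interior contact is alone in its sector, while every other contact belongs to at least two sectors. Give each contact charge $1$ and divide it equally among its sectors. Each sector receives at most $1$, and the sector on which all inputs are inactive receives nothing. Hence $|E(p)|\le2\cp-1$.

For the second bound, put $\ell=\sum_jp_j\tx_j$. Then $g(z)-g(-z)=\ell^\top z$, so every contact satisfies
\begin{equation}\label{eq:half}
s_u\,\ell^\top u=1-s_u\,g(-u)\ge0 .
\end{equation}
If $\ell^\top u=0$, then $-u$ is also a contact and defines the same hyperplane. Halve the charges of these contacts. The total charge is still at least $K$. If $\ell=0$, this gives $K\le\cp$, so assume $\ell\neq0$.

Group the sectors into $\cp$ pairs $\{O,-O\}$. Each pair receives at most $2$. On the $d$-dimensional space $\ell^\perp$, the $M$ linear forms $\tx_j$ have at most $2Q$ strict sign patterns, where $Q=\sum_{i<d}\binom{M-1}i$ \citep{cover}. So at most $Q$ pairs have interiors that meet $\ell^\perp$. Consider any other pair, labelled so that $\ell^\top z>0$ in the interior of $O$.

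Suppose that the pair contains a contact in $\ell^\perp$. Then both sectors contain one, on their boundaries. Each sector receives at most $\frac14+\frac12$, and the pair receives at most $\frac32$.

Otherwise, by \eqref{eq:half}, $O$ contains only a positive contact $u$, if any, and $-O$ only a negative contact $u'$, if any. The pair receives more than $\frac32$ only if both exist and are interior. The gradients of $g$ on $O$ and $-O$ are then $u$ and $-u'$, and they sum to $\ell$. Thus $\ell=u-u'$ is interior to $O$, which can happen for at most one pair.

Altogether, at most $Q+1$ pairs receive more than $\frac32$, and the pair containing the inactive sector receives at most $1$. Therefore $K\le\frac32\cp+\frac12(Q+1)-\frac12$.
\end{proof}

\subsection{Concentration on the Contacts}\label{sec:conc}

Define $q_p(\theta)=\|\theta\|^2-2a\,g_p(z)$. If $\|p\|_*\le1$, then
\[
q_p(\theta)=(|a|-\|z\|)^2+2\big(|a|\|z\|-a\,g_p(z)\big)\ge0 .
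\]
The zero set of $q_p$ consists of the origin and the rays through $(s_u,u)$, $u\in E(p)$.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We replace the subscript $\alpha_n$ by $n$, and omit it from $\kappa$ and $m$.

\textbf{Step 1: $\limsup\|p_n\|_*\le1$.}
Fix $\varepsilon,L>0$, and let $\|p\|_*=1+\varepsilon$. Choose $u\in\bs^d$ and $s=\pm1$ with $s\,g_p(u)=1+\varepsilon$. On the unit ball centered at $r(s,u)$ we have $-q_p/2\ge\varepsilon r^2-O(r+1)$. This is at least $L$ for a large $r$ that does not depend on $p$. For large $n$ the truncation is inactive on this ball, and integrating over it gives $Z_n(p)\ge e^{\kappa L}$.

Since $\log Z_n$ is convex and vanishes at $0$, it follows that $\log Z_n(p)\ge\kappa L\|p\|_*/(1+\varepsilon)$ whenever $\|p\|_*\ge1+\varepsilon$. If $L>(1+\varepsilon)\|y\|_\cx$, then \eqref{eq:Z} forces $\|p_n\|_*<1+\varepsilon$. We may therefore pass to a subsequence with $p_n\to p$ and $\|p\|_*\le1$. Along it, $h_n(\cx)\to y-M\bar\lambda p$.

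\textbf{Step 2: the second moment.}
For $0<\varepsilon<1$, the relative entropy of $\rho_n$ with respect to $\gamma_{\varepsilon\kappa}$ is nonnegative. By \eqref{eq:gibbs} and $Z_n\ge1$, this gives
\[
\frac{1-\varepsilon}2\int\|\theta\|^2d\rho_n\le p_n^\top h_n(\cx)+\frac{D}{2\kappa}\log\frac1\varepsilon .
\]
So the second moments are bounded, and $\int\|\theta\|^2d\rho_n\le2p_n^\top h_n(\cx)+o(1)$. By \eqref{eq:trunc}, $p_n^\top h_n(\cx)=\int a^mg_p(w^m,b)\,d\rho_n+o(1)$. Hence
\[
\int\big(\|\theta\|^2-\|\theta^m\|^2\big)\,d\rho_n+\int q_p(\theta^m)\,d\rho_n\le o(1).
\]
Both integrands are nonnegative, and the first is at least $\|\theta-\theta^m\|^2$. The increments of $q_p$ and $\sigma(x,\cdot)$ between $\theta$ and $\theta^m$ are $O(\|\theta\|\,\|\theta-\theta^m\|)$. The Cauchy--Schwarz inequality and \eqref{eq:trunc} now give
\begin{equation}\label{eq:conc}
\int q_p\,d\rho_n\to0,\qquad h_n(x)-\int\sigma(x,\theta)\,d\rho_n\to0\quad\text{locally uniformly in }x.
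\end{equation}

\textbf{Step 3: the limit.}
Let $\nu_n$ be the image of $\frac12\|\theta\|^2\rho_n$ under $\theta\mapsto\sqrt2\,\theta/\|\theta\|$. Then $\int\varphi\,d\rho_n=\int\varphi\,d\nu_n$ for $2$-homogeneous $\varphi$. A subsequence of $\nu_n$ converges weakly, and by \eqref{eq:conc} its limit has the form $\sum_{u\in E(p)}c_u\delta_{(s_u,u)}$. This proves \eqref{eq:hom} with $E(p)$ in place of $E$.

Taking $\varphi=\sigma(x,\cdot)$ gives $h_n\to h_c$. The convergence is locally uniform, because the functions $\int\sigma(\cdot,\theta)\,d\rho_n$ have bounded Lipschitz constants. In particular, $h_c(\cx)=y-M\bar\lambda p$. By Lemma~\ref{lem:dual}, $p$ is a certificate and $\mu_c$ is a minimizer, so $\mu_c$ is represented by a point of $\cc$. If $\bar\lambda>0$, then $p=p^*$. This proves (i).

Any weak limit $\rho$ along the subsequence satisfies $\int q_p\,d\rho\le\liminf\int q_p\,d\rho_n=0$, which proves (ii). Part (iii) follows from Proposition~\ref{prop:count}, the bound $\|h_c\|_{\rm Lip}\le\sum_uc_u$, and \eqref{eq:mass}.
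\end{proof}

\subsection{Removal of the Truncation}\label{sec:untrunc}

Fix $\lambda>0$, and let $dv$ be the uniform probability measure on $\bs^d$. For $\|p\|_*\le1$, put $f_p(\theta)=e^{\kappa a g_p(z)}$. Integrating first over $a$ and then over $\|z\|$ gives
\begin{equation}\label{eq:barrier}
Z(p):=\int f_p\,d\gamma_\kappa=\int_{\bs^d}\big(1-g_p(v)^2\big)^{-(d+1)/2}dv\in[1,\infty].
\end{equation}
The function $\log Z$ does not depend on $\kappa$. It is convex and lower semicontinuous, and it is smooth on the open unit ball. Hence $\cd_\lambda-\kappa^{-1}\log Z$ has a unique maximizer $\bar p_\kappa$ on the closed unit ball. For every $p$ with $\|p\|_*<1$, we have $\cd_\lambda(\bar p_\kappa)\ge\cd_\lambda(p)-\kappa^{-1}\log Z(p)$. Therefore $\bar p_\kappa\to p^*$ as $\kappa\to\infty$.

For $\|p\|_*<1$, let $\rho_{\kappa,p}=Z(p)^{-1}f_p\,\gamma_\kappa$ and $h_{\kappa,p}(x)=\int\sigma(x,\theta)\,d\rho_{\kappa,p}$. If $\|\bar p_\kappa\|_*<1$, then $\bar p_\kappa$ is the only solution in the open ball of
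\begin{equation}\label{eq:stat}
y-M\lambda p=h_{\kappa,p}(\cx),\qquad\text{where } h_{\kappa,p}(\cx)=\kappa^{-1}\nabla\log Z(p).
\end{equation}
In that case we write $\bar\rho_\kappa$ and $\bar h_\kappa$ for the corresponding measure and predictor. The following proposition is proved in Appendix~\ref{app:trunc}.

\begin{proposition}\label{prop:trunc}
Suppose that $1-\|\bar p_\kappa\|_*\gtrsim\kappa^{-5}$ for large $\kappa$. Then, as $\beta\to\infty$ with $m\ge\beta^3$,
\[
\int(1+\|\theta\|^2)\,|\rho_\alpha-\bar\rho_\kappa|\,d\theta\to0,\qquad h_\alpha(x)-\bar h_\kappa(x)\to0\quad\text{for every }x .
\]
\end{proposition}

\subsection{Convergence in Dimensions One and Two}\label{sec:low}

The restriction on the dimension enters only through the next lemma.

\begin{lemma}\label{lem:gap}
If $d\le2$, then $1-\|\bar p_\kappa\|_*\gtrsim\kappa^{-(d+3)/(3-d)}\ge\kappa^{-5}$ for all $\kappa\ge1$ and $\lambda>0$.
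\end{lemma}

\begin{proof}
Let $p=t\bar p_\kappa$ with $0<t<1$. Put $\delta=1-\|p\|_*$ and $I=\int(1-g_p^2)^{-(d+3)/2}dv$. The concave objective is nondecreasing along the segment from $0$ to $\bar p_\kappa$. Hence
\[
(d+1)\big(I-Z(p)\big)=p^\top\nabla Z(p)\le\kappa\,Z(p)\,p^\top y .
\]
With Jensen's inequality we get $I\lesssim\kappa Z(p)\le\kappa I^{(d+1)/(d+3)}$, so $I\lesssim\kappa^{(d+3)/2}$.

The Lipschitz constant of $g_p$ is bounded uniformly over $\|p\|_*\le1$. Thus $1-g_p^2\lesssim\delta$ on a cap of radius $\delta$ around a maximum point of $|g_p|$, and $I\gtrsim\delta^{d-(d+3)/2}=\delta^{-(3-d)/2}$. Combine the two bounds and let $t\uparrow1$.
\end{proof}

We use two published results.
\begin{itemize}
\item[(F1)] Let $X$ be a semialgebraic set and let $f:X\times\br^k\to\br$ be semialgebraic, with $f(x,\cdot)$ integrable for every $x\in X$. Then $x\mapsto\int f(x,v)\,dv$ is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions \citep{clr}; see also \citet[Theorem 1.3]{cm}. In particular, it is definable in the structure $\br_{\rm an,exp}$.
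\item[(F2)] The structure $\br_{\rm an,exp}$ is o-minimal \citep{dm}. Consequently, a definable real function on an open interval is monotone near each endpoint.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(i)]
By Lemma~\ref{lem:gap} and Proposition~\ref{prop:trunc}, we may work with $\bar\rho_\kappa$ and $\bar h_\kappa$. The second moment of $\bar\rho_\kappa$ stays bounded as $\kappa\to\infty$, by Theorem~\ref{thm:structure}.

The density of $\rho_{\kappa,p}$ is proportional to $e^{-\kappa q_p/2}$. In polar coordinates, $\rho_{\kappa,p}$ is therefore the law of $\chi Y$, where
\[
Y=\omega\big/\sqrt{\kappa\,q_p(\omega)} .
\]
Here $\omega\in\bs^{D-1}$ has density proportional to $q_p^{-D/2}$, and $\chi$ is an independent chi variable with $D$ degrees of freedom. In particular, $h_{\kappa,p}(x)=D\,\bE\,\sigma(x,Y)$.

Let $\varphi$ be continuous and semialgebraic. Then $\bE\varphi(Y)$ is a quotient of two integrals over the sphere whose integrands are semialgebraic in $(\kappa,p,\omega)$. Extend the integrands to the unit ball as functions constant on rays. By (F1), $\bE\varphi(Y)$ is a definable function of $(\kappa,p)$ on the semialgebraic set $\{\kappa\ge1,\ \|p\|_*<1\}$. Equation \eqref{eq:stat} is therefore definable, and so is its unique solution $\bar p_\kappa$, as a function of $(\kappa,\lambda)$.

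Let $Y_\kappa$ be the variable $Y$ at $p=\bar p_\kappa$. By (F2), $\bE\varphi(Y_\kappa)$ converges as $\kappa\to\infty$ whenever it stays bounded. Taking $\varphi=\sigma(x,\cdot)$ shows that $\bar h_\kappa(x)$ converges for every $x$. By Theorem~\ref{thm:structure}(i), the limit is $h_c$ for some $c\in\cc$, and $h_\alpha$ converges to it locally uniformly.

Compactly supported continuous semialgebraic functions are dense in $C_0(\br^D)$, and the laws of $Y_\kappa$ are tight. Hence $Y_\kappa$ converges in law, and so does $\chi Y_\kappa$.

Finally, a limit of a definable family is definable, so $\lambda\mapsto h^*_\lambda(x)$ is definable. By \eqref{eq:mass} it is bounded by $\|y\|_\cx\|\tx\|$, so it converges as $\lambda\downarrow0$. To identify the limit, take $\lambda_n=1/n$ and $m_n=\beta_n^3$. Choose $\beta_n\ge n^2$ so large that $|h_{\alpha_n}-h^*_{\lambda_n}|\le1/n$ on the ball of radius $n$. Then apply Theorem~\ref{thm:structure}(i) with $\bar\lambda=0$.
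\end{proof}

\section{Conclusion}

In dimensions one and two, noisy SGD with weight decay has a well-defined vanishing-noise predictor on every data set. From dimension three on, the predictor can depend on how fast the truncation is removed. On regular data it is given in all dimensions by a finite-dimensional concave program, and its width can be of order $M^d$.

\paragraph{Limitations}
Our results describe stationary measures, so width and training time tend to infinity first. The data in Theorems~\ref{thm:exist}(ii) and~\ref{thm:sharp} are specially constructed, and we make no claim about random data. For non-regular data with several minimizers, Theorem~\ref{thm:exist}(i) gives no formula for the limit.

\paragraph{Future Work}
It remains to extend the cube-root rule to kinks that pass through training inputs, and to find the best constant in front of $M^d$.

\appendix
\section*{Appendix}

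Appendix~\ref{app:trunc} proves Proposition~\ref{prop:trunc}. Appendices~\ref{app:counter}, \ref{app:select} and~\ref{app:sharp} prove Theorems~\ref{thm:exist}(ii), \ref{thm:select} and~\ref{thm:sharp}, respectively.

\section{Proof of Proposition~\ref{prop:trunc}}\label{app:trunc}

Let $\delta=1-\|\bar p_\kappa\|_*$. Call a quantity \emph{negligible} if it is $O(\kappa^{-N})$ for every $N$, uniformly in $m\ge\beta^3$. Suppose that $\|p\|_*\le1-\delta/2$ and that $m$ is large. By \eqref{eq:trunc}, both $f_p$ and $f^m_p$ are at most $\exp(\kappa(1-\delta/2)\|\theta\|^2/2)$. As measures, therefore,
\[
f_p\,\gamma_\kappa,\ \ f^m_p\,\gamma_\kappa\ \le\ (2/\delta)^{D/2}\gamma_{\kappa\delta/2}.
\]
The moments of order at most four of the right-hand side are bounded by a power of $\kappa$. The contribution of $\{\|\theta\|>m\}$ to these moments is negligible, since $\kappa\delta m^2\gtrsim\kappa^2$.

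On $\{\|\theta\|\le m\}$ the truncation is inactive, and both partition functions are at least $1$. Hence, at $p=\bar p_\kappa$, the differences $Z_\alpha-Z$ and $\nabla\log Z_\alpha-\nabla\log Z$ are negligible. By \eqref{eq:stat}, so is the gradient of $\cd_\lambda-\kappa^{-1}\log Z_\alpha$ at $\bar p_\kappa$. By strong concavity, $\|p_\alpha-\bar p_\kappa\|$ is negligible.

In particular, the segment from $\bar p_\kappa$ to $p_\alpha$ lies in $\{\|p\|_*\le1-\delta/2\}$. On it, $\|\nabla_pf_p^m\|\lesssim\kappa\|\theta\|^2f^m_p$. Thus
\[
\int(1+\|\theta\|^2)\big(|f^m_{p_\alpha}-f^m_{\bar p_\kappa}|+|f^m_{\bar p_\kappa}-f_{\bar p_\kappa}|\big)\,d\gamma_\kappa
\]
is negligible. Normalizing the two measures gives the first claim. The second follows from the first and \eqref{eq:conc}. \qed

\section{Proof of Theorem~\ref{thm:exist}(ii)}\label{app:counter}

\textbf{Step 1: the data.}
Take the input $0$, with $p^*_j=1$. For each $e\in\{\pm e_1,\pm e_2,e_3\}$, take the inputs $-2e$, $-e$ and $-\frac23e$, with $p_j^*=\frac13$, $-\frac43$ and $1$, respectively. This makes $16$ inputs. Let $T(v)=(1-2|v-1|)_+$. For real $\omega$ and $b\ne0$,
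\[
(b-2\omega)_+-4(b-\omega)_++(3b-2\omega)_+=|b|\,T(\omega/b),
\]
and the left-hand side vanishes when $b=0$. So $g_{p^*}(w,0)=0$, and for $b\neq0$ and $v=w/b$,
\[
g_{p^*}(w,b)=b_++\tfrac13|b|\,\Sigma,\qquad \Sigma=T(|v_1|)+T(|v_2|)+T(v_3).
\]
Since $T(v)\le\min\{1,v^2\}$, we have $\Sigma\le\min\{3,\|v\|^2\}$. Therefore
\[
0\le g_{p^*}(z)\le|b|(1+\Sigma/3)\le|b|\sqrt{1+\Sigma}\le\|z\| .
\]
Equality $g_{p^*}(z)=\|z\|$ holds exactly when $b>0$ and $\Sigma=\|v\|^2\in\{0,3\}$. Thus $\|p^*\|_*=1$, and there are five contacts, all positive:
\[
u_0=(0,\dots,0,1),\qquad u_{\pm\pm}=\tfrac12(\pm1,\pm1,1,0,\dots,0,1).
\]

Let $c'_0=0$ and $(c'_{++},c'_{+-},c'_{-+},c'_{--})=(9,3,3,1)$, and define $y=h_{c'}(\cx)+16\lambda p^*$. By Lemma~\ref{lem:dual}, $p^*$ is the certificate. Evaluating $h_c$ at the inputs $-e_3$, $0$, $e_1$ and $e_2$ shows that every $c\in\cc$ has the form
\[
c_0=0,\qquad(c_{++},c_{+-},c_{-+},c_{--})=(8+\zeta,\ 4-\zeta,\ 4-\zeta,\ \zeta),\qquad0\le\zeta\le4 .
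\]
At $x^\circ=e_1+e_2-e_3$ we have $h_c(x^\circ)=8+\zeta$. Each input has at most one nonzero coordinate, so
\begin{equation}\label{eq:rel}
g_p(u_{++})+g_p(u_{--})=g_p(u_{+-})+g_p(u_{-+})\qquad\text{for every }p\in\br^{16}.
\end{equation}

Let $\beta_n,m_n\to\infty$, and pass to a subsequence as in Theorem~\ref{thm:structure}(i). We must determine the parameter $\zeta$ of its limit $c$. Write $\rho_n$, $p_n$ as before, and put $Z_n=Z_{\alpha_n}(p_n)$ and $R=\sqrt\kappa\,m$. For $u\in\{u_{\pm\pm}\}$, define
\[
r_u=g_{p_n}(u)\to1,\qquad\Delta_u=\tfrac12(1-r_u^2)\to0,\qquad\psi_u=\int_1^Re^{-\Delta_ua^2}\,\frac{da}a .
\]

\textbf{Step 2: the masses.}
We show that there is a constant $A_0>0$ such that, for all four $u$,
\begin{equation}\label{eq:laplace}
t_n\psi_u\to c_u,\qquad\text{where } t_n=\frac{A_0}{\kappa Z_n}\to0 .
\end{equation}
Write $z=\varsigma u+\xi$ with $\xi\perp u$. Split $\xi=\xi'+\xi''$, where $\xi''$ consists of the coordinates $w_4,\dots,w_d$ and $\xi'$ ranges over a three-dimensional space. In a fixed conic neighborhood of $u$,
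\[
g_p(z)=\varsigma\,g_p(u)-S_p(\xi'),
\]
where $S_p$ is positively $1$-homogeneous, continuous, and linear in $p$.

Near $u_{++}$ we have $g_{p^*}=2b-\frac23\sum_{i\le3}|w_i-b|$. For $\xi'=(w,b)$, orthogonality to $u_{++}$ reads $2b=-\frac12\sum_{i\le3}(w_i-b)$. Hence
\[
S_{p^*}(\xi')=\sum_{i\le3}\Big(\tfrac23|w_i-b|+\tfrac12(w_i-b)\Big)\gtrsim\|\xi'\| .
\]
The same lower bound holds for $S_{p_n}$ when $n$ is large. The reflections in $w_1$ and $w_2$ preserve $g_{p^*}$. So these bounds hold at all four contacts, and the number $A=\sqrt{2\pi}\int e^{-S_{p^*}(\xi')-\|\xi''\|^2/2}d\xi\in(0,\infty)$ is the same for all four.

Let $\ck_u=\{\theta:|\varsigma-a|<\varepsilon a,\ \|\xi\|<\varepsilon a\}$. Fix $\varepsilon$ so small that the formula for $g_p$ holds on $\ck_u$, that $\|w\|,|b|\le0.9a$ there, and that the closure of $\ck_u$ contains no other contact ray. By \eqref{eq:hom}, $\int_{\ck_u}a^2d\rho_n\to c_u$. Put $\Xi(\theta)=\kappa\sum_jp_{n,j}\sigma^m(x_j,\theta/\sqrt\kappa)$. A change of scale gives
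\[
(2\pi)^{D/2}\kappa Z_n\int_{\ck_u}a^2d\rho_n=\int_{\ck_u}a^2e^{\Xi(\theta)-\|\theta\|^2/2}\,d\theta .
\]
On $\ck_u\cap\{a\le1.1R\}$ only the output weight can be truncated, so $\Xi=\min\{a,R\}\,(r_u\varsigma-S_{p_n}(\xi'))$ there. We split the last integral into three ranges.

\emph{The range $a\le R$.} For fixed $a$, the integral of $e^{\Xi-\|\theta\|^2/2}$ over $(\varsigma,\xi)$ is
\begin{equation}\label{eq:inner}
e^{-\Delta_ua^2}\int_{|\varsigma-a|<\varepsilon a}e^{-(\varsigma-r_ua)^2/2}d\varsigma\int_{\|\xi\|<\varepsilon a}e^{-aS_{p_n}(\xi')-\|\xi\|^2/2}d\xi .
\end{equation}
Substitute $\xi'\mapsto\xi'/a$. This shows that \eqref{eq:inner} is $O(a^{-3}e^{-\Delta_ua^2})$. By dominated convergence, it equals $(A+o(1))a^{-3}e^{-\Delta_ua^2}$ as $a,n\to\infty$ jointly. Bounded values of $a$ contribute $O(1)$. So, for every $\varepsilon'>0$ and large $n$, this range contributes $A\psi_u$ up to an error of at most $\varepsilon'\psi_u+O_{\varepsilon'}(1)$.

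\emph{The range $R<a\le1.1R$.} Extending the integration to all $(\varsigma,\xi)$ bounds the contribution by a constant times
\[
R^2\cdot R^{-3}e^{r_u^2R^2/2}\int_R^\infty e^{-a^2/2}da\le R^{-2}e^{-\Delta_uR^2}.
\]
This is $o(\psi_u)$. Indeed,
\[
\psi_u\ge R^{-2}\int_1^Rae^{-\Delta_ua^2}da=\tfrac12R^{-2}e^{-\Delta_uR^2}\int_0^{R^2-1}e^{\Delta_uv}dv,
\]
and the last integral tends to infinity.

\emph{The range $a>1.1R$.} By \eqref{eq:trunc}, $\Xi\le\max\{R\|p_n\|_*\|z\|,\ O(\|\theta\|^2/m)\}\le0.95\,\|\theta\|^2/2$ for large $n$. The contribution is $O(1)$.

Since $\kappa Z_n\to\infty$, these estimates prove \eqref{eq:laplace} with $A_0=(2\pi)^{-D/2}A$.

For later use, put $\eta_u=-\Delta_uR^2$ and $\Phi(\eta)=\int_0^1(e^{\eta v^2}-1)\,dv/v$. The function $\Phi$ is increasing, and $\Phi(\eta)\sim e^\eta/(2\eta)$ as $\eta\to\infty$. We have
\begin{equation}\label{eq:psi}
0\le\psi_u\le\log R\ \text{ if }\eta_u\le0,\qquad
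\psi_u=\log R+\Phi(\eta_u)-\Phi(-\Delta_u)\ \text{ if }\eta_u>0 .
\end{equation}

\textbf{Step 3: the case $\log m=O(\beta)$.}
Near $u_0$ on the sphere, $1-g_{p^*}^2=\|w\|^2$. So $Z(p^*)=\infty$ by \eqref{eq:barrier}. We have $Z_n=\int e^{\Xi}d\gamma_1$, and $\Xi\to a\,g_{p^*}(z)$ pointwise. By Fatou's lemma, $Z_n\to\infty$. Since $\log R=O(\kappa)$, it follows that $t_n\log R\to0$.

By \eqref{eq:laplace} and \eqref{eq:psi}, $t_n\Phi(\max\{\eta_u,0\})\to c_u$. As $c_{++}\ge8$, we get $\eta_{++}\to\infty$. The monotonicity and the asymptotics of $\Phi$ then give
\[
\eta_u-\eta_{++}\to\log(c_u/c_{++})\in[-\infty,\infty).
\]
Now $\eta_u-\eta_{++}=\frac12(r_u+r_{++})R^2(r_u-r_{++})$, so $R^2(r_u-r_{++})$ has the same limit. By \eqref{eq:rel},
\[
r_{--}-r_{++}=(r_{+-}-r_{++})+(r_{-+}-r_{++}).
\]
Multiply by $R^2$, exponentiate, and pass to the limit. This gives $c_{++}c_{--}=c_{+-}c_{-+}$, that is, $\zeta(8+\zeta)=(4-\zeta)^2$. Hence $\zeta=1$ and $h_c(x^\circ)=9$.

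\textbf{Step 4: the case $\beta^{-1}\log\log m\to\infty$.}
By \eqref{eq:Z}, $t_n\ge e^{-O(\kappa)}$. So $t_n\log R\to\infty$, and \eqref{eq:laplace} gives $\psi_u=o(\log R)$. If $\Delta_u\le R^{-2}$, then $\psi_u\ge e^{-1}\log R$. Therefore $\Delta_u>R^{-2}$ for large $n$, and then $\psi_u=\frac12\log(1/\Delta_u)+O(1)$. Since $1-r_u\sim\Delta_u>0$, we obtain
\[
-\tfrac12t_n\log(1-r_u)\to c_u .
\]
By \eqref{eq:rel}, $(1-r_{++})+(1-r_{--})=(1-r_{+-})+(1-r_{-+})$. Apply $-\frac12t_n\log$ to both sides and pass to the limit. This gives $\min\{c_{++},c_{--}\}=\min\{c_{+-},c_{-+}\}$, that is, $\zeta=4-\zeta$. Hence $\zeta=2$ and $h_c(x^\circ)=10$.

\textbf{Step 5: failure of Wasserstein convergence.}
Let $m_n\ge\beta_n$ and $u=u_{++}$. By \eqref{eq:Z} and \eqref{eq:laplace}, $\psi_u\le e^{O(\kappa)}$. By \eqref{eq:psi}, $\eta_u\le O(\kappa)$, so $-\Delta_u\le O(m^{-2})\le O(1/\kappa)$. For fixed $L$, the upper bound on \eqref{eq:inner} gives
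\[
\int_{\ck_u\cap\{a\le L\}}a^2d\rho_n\lesssim t_n\Big(1+\int_1^{L\sqrt\kappa}e^{-\Delta_ua^2}\frac{da}a\Big)=O_L\Big(\frac{\log\kappa}\kappa\Big)\to0 .
\]
The integral over all of $\ck_u$ tends to $c_{++}\ge8$. So the second moments are not uniformly integrable along any subsequence, which rules out convergence in the $2$-Wasserstein distance. \qed

\section{Proof of Theorem~\ref{thm:select}}\label{app:select}

If $E=\varnothing$, the claim follows from Theorem~\ref{thm:structure}, so let $E\ne\varnothing$. The maximizer $c^*$ is unique by strict concavity. Suppose that $c^*_u=0<c_u$ for some $c\in\cc$. A step of size $\varepsilon$ from $c^*$ toward $c$ would gain a multiple of $\varepsilon^{1/3}$ and lose only $O(\varepsilon)$. This proves the last assertion of the theorem.

\textbf{Step 1: the partition function.}
For $u\in E$, let $V_u(p)=\sum_{j:\,\tx_j^\top u>0}p_j\tx_j$. By regularity, there are disjoint closed caps $U_u$ centered at the contacts, each smaller than a hemisphere, such that $g_p(v)=V_u(p)^\top v$ on $U_u$ for all $p$. Also $V_u(p^*)=s_uu$.

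For $p$ in a small neighborhood of $p^*$, the function $|g_p|$ is bounded away from $1$ outside the caps, and $\|p\|_*=\max_u\|V_u(p)\|$. For $\|V\|\le1$, the computation in \eqref{eq:barrier} gives
\[
\int_{\bs^d}\big(1-(V^\top v)^2\big)^{-(d+1)/2}dv=\int e^{\kappa aV^\top z}d\gamma_\kappa=(1-\|V\|^2)^{-1/2}.
\]
The first integrand is even in $v$. Outside $\pm U_u$, it is smooth in $V$ near $s_uu$. Therefore
\begin{equation}\label{eq:cap}
\begin{aligned}
\int_{z/\|z\|\in U_u}e^{\kappa aV^\top z}d\gamma_\kappa&=\tfrac12(1-\|V\|^2)^{-1/2}+B_u(V),\\
Z(p)&=\tfrac12\sum_u(1-\|V_u(p)\|^2)^{-1/2}+B(p).
\end{aligned}
\end{equation}
Here $B_u$ and $B$ do not depend on $\kappa$ and are smooth in full neighborhoods of $s_uu$ and $p^*$.

Since $\bar p_\kappa\to p^*$ and $Z(\bar p_\kappa)<\infty$, we have $\|\bar p_\kappa\|_*<1$ for large $\kappa$. Abbreviate $V_u=V_u(\bar p_\kappa)$ and $Z=Z(\bar p_\kappa)$, and put
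\[
\Delta_u=1-\|V_u\|^2\to0,\qquad t=\frac1{2\kappa Z}\to0,\qquad c^\kappa_u=t\,\Delta_u^{-3/2}.
\]
By \eqref{eq:stat} and \eqref{eq:cap}, every $e\in\br^M$ satisfies
\begin{equation}\label{eq:first}
e^\top(y-M\lambda\bar p_\kappa)=\sum_uc_u^\kappa\,V_u^\top V_u(e)+O(t\|e\|).
\end{equation}
Taking $e=\bar p_\kappa$ shows that $c^\kappa$ is bounded. For $\Delta=\min_u\Delta_u$, it follows that $\Delta^{-3/2}\lesssim\kappa Z\lesssim\kappa\Delta^{-1/2}$. So $\Delta\gtrsim1/\kappa$, and Proposition~\ref{prop:trunc} applies.

Let $\varphi_u(\theta)=a\,s_uu^\top z\ \ind[z/\|z\|\in U_u]$. Differentiating the first line of \eqref{eq:cap} in the direction $s_uu$ gives
\[
\int\varphi_u\,d\bar\rho_\kappa=c^\kappa_u\,s_uu^\top V_u+O(t)=c_u^\kappa+o(1).
\]
By Proposition~\ref{prop:trunc}, $c^\kappa\to c$ along any sequence for which \eqref{eq:hom} holds with $c\in\cc$.

\textbf{Step 2: selection.}
Let $c'\in\cc$ and $e=\bar p_\kappa-p^*$. Then
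\[
e^\top(y-M\lambda p^*)=e^\top h_{c'}(\cx)=\sum_uc_u'\,s_uu^\top V_u(e).
\]
Since $V_u(e)=V_u-s_uu$, convexity of the squared norm gives
\[
s_uu^\top V_u(e)\le-\Delta_u/2\le V_u^\top V_u(e).
\]
Subtracting the previous identity from \eqref{eq:first}, we obtain
\[
0\ge-M\lambda\|e\|^2\ge\tfrac12\sum_u(c'_u-c_u^\kappa)\Delta_u-O(t).
\]
Now substitute $\Delta_u=t^{2/3}(c_u^\kappa)^{-2/3}$ and use the concavity of the cube root:
\[
\sum_u(c_u')^{1/3}-\sum_u(c_u^\kappa)^{1/3}\le\tfrac13\sum_u(c'_u-c_u^\kappa)(c_u^\kappa)^{-2/3}\le O(t^{1/3})\to0 .
\]
Hence every subsequential limit $c$ equals $c^*$. By Theorem~\ref{thm:structure}(i), $h_\alpha\to h_{c^*}$ and $\int\|\theta\|^2d\rho_\alpha\to2\sum_uc_u^*$.

\textbf{Step 3: the measure.}
If $c^*=0$, the second moments tend to zero and we are done. Otherwise, let $\pi_u^\kappa=\Delta_u^{-1/2}/(2Z)$. These numbers are proportional to $(c_u^\kappa)^{1/3}$. By \eqref{eq:cap} and $Z\to\infty$, their sum tends to $1$. So $\pi_u^\kappa\to\pi_u$.

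Complete the square on the cone $\{z/\|z\|\in U_u\}$. There $\bar\rho_\kappa$ coincides with $2\pi^\kappa_u$ times the law of $(a,\ aV_u+\kappa^{-1/2}G')$. Here $G'$ is a standard Gaussian vector, and $a$ is an independent centered Gaussian of variance $1/(\kappa\Delta_u)=c_u^\kappa/\pi_u^\kappa$.

If $c_u^*>0$, this law converges to that of $\sqrt{c^*_u/\pi_u}\,G\,(s_u,u)$. The limit gives no mass to the boundary of the cone, and the cone retains the half $G>0$. So the restriction of $\bar\rho_\kappa$ converges weakly to the $u$-th term of $\rho^*$. These terms have total mass one, and hence $\bar\rho_\kappa$ and $\rho_\alpha$ converge weakly to $\rho^*$. The second moment of $\rho^*$ is $2\sum_uc^*_u$, so the convergence holds in the $2$-Wasserstein distance. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $L=\lfloor M/(4d)\rfloor$. We construct $L^d$ contacts that form a grid in the squared coordinates. Each coordinate then takes only $O(dL)$ values. The grid is so small that thresholds on one projective coordinate determine each value.

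\textbf{Step 1: the grid.}
Let $\varepsilon>0$ be small in terms of $d$ and $L$. Put $W_0=B_{d-1}=0$ and
\[
W_l=\varepsilon\sqrt{1+2\varepsilon l}\quad(1\le l\le L),\qquad B_s=\sqrt{1-d\varepsilon^2-2\varepsilon^3s}\quad(d\le s\le dL).
\]
For $k\in\{1,\dots,L\}^d$, let $|k|=\sum_ik_i$. The vector $u_k=(W_{k_1},\dots,W_{k_d},-B_{|k|})$ has unit length, and
\begin{equation}\label{eq:grid}
W_{k_i}/B_{|k|}=\varepsilon+\varepsilon^2k_i+O(\varepsilon^3).
\end{equation}
Consider thresholds $\tau_{il}\in I_l$ for $1\le i\le d$, and $\tau'_s\in I_s'$, where
\[
I_l=\varepsilon+\varepsilon^2\big[l-\tfrac1{4d},\,l-\tfrac1{8d}\big],\qquad I_s'=d\varepsilon+\varepsilon^2\big[s-\tfrac12,\,s-\tfrac13\big].
\]
With $\mathbf 1=(1,\dots,1)\in\br^d$, define $V^\tau(z)=(V_1,\dots,V_d,-V_0)$ by
\[
V_i=\sum_{l=1}^L(W_l-W_{l-1})\,\ind[w_i+\tau_{il}b>0],\qquad
V_0=\sum_{s=d}^{dL}(B_s-B_{s-1})\,\ind[\mathbf 1^\top w+\tau_s'b>0].
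\]
By \eqref{eq:grid}, at $z=u_k$ none of the linear forms in the indicators vanishes, and the positive ones are those with $l\le k_i$ or $s\le|k|$. Hence, for every choice of thresholds,
\begin{equation}\label{eq:fix}
V^\tau(u_k)=u_k,\qquad \|V^\tau(-u_k)\|=\|u_{(L,\dots,L)}-u_k\|<1 .
\end{equation}

\textbf{Step 2: $\|V^\tau(z)\|\le1$, with equality only if $V^\tau(z)=u_k$ for some $k$.}
Let $b<0$. The active indices in each sum form an initial segment. So $V_i=W_{k_i}$ and $V_0=B_s$ for some $0\le k_i\le L$ and $d-1\le s\le dL$. If some $k_i=0$, then
\[
\|V^\tau(z)\|^2\le(d-1)W_L^2+B_d^2=1-\varepsilon^2+O(\varepsilon^3)<1 .
\]
Otherwise, summing the inequalities $w_i/|b|>\tau_{ik_i}$ gives $\mathbf 1^\top w/|b|>d\varepsilon+\varepsilon^2(|k|-\frac14)>\tau'_{|k|}$. Thus $s\ge|k|$ and $B_s\le B_{|k|}$, which proves the claim in this case.

Let $b\ge0$. Now the active indices $s$ form a final segment, so $V_0$ is either $B_{dL}$ or $O(\varepsilon^3)$. Since $0\le V_i\le W_L$, the claim holds again.

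\textbf{Step 3: realization by training inputs.}
Choose the thresholds at random, with $1/\tau_{il}$ uniform on $\{1/\tau:\tau\in I_l\}$ and $\tau_s'$ uniform on $I_s'$. Put $g(z)=\bE[V^\tau(z)]^\top z$. By Step~2, $|g|\le1$ on $\bs^d$. Equality at $z$ forces $V^\tau(z)=\pm z$ almost surely, and hence $z=\pm u_k$ for some $k$. By \eqref{eq:fix}, equality holds exactly at the points $u_k$, where $g=1$.

The function $g$ is a combination of ReLUs, because
\begin{align*}
\int_{t_1}^{t_2}w_i\,\ind[tw_i+b>0]\,dt&=(t_2w_i+b)_+-(t_1w_i+b)_+,\\
\int_{t_1}^{t_2}b\,\ind[\mathbf 1^\top w+tb>0]\,dt&=t_2\big(\mathbf 1^\top w/t_2+b\big)_+-t_1\big(\mathbf 1^\top w/t_1+b\big)_+
\end{align*}
for $0<t_1<t_2$. Thus $g=g_p$ for the following inputs: the points $e_i/\tau$ with $\tau$ an endpoint of some $I_l$, and the points $\mathbf 1/\tau$ with $\tau$ an endpoint of some $I'_s$. These inputs are distinct, also when $d=1$. There are $2dL+2(dL-d+1)\le M$ of them, and none lies on a hyperplane $H_k=\{x:\tx^\top u_k=0\}$. Add further inputs off these hyperplanes, with $p_j=0$, until there are $M$.

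Let $c_k=1$ for all $k$, and set $y=h_c(\cx)+M\lambda p$. By Lemma~\ref{lem:dual}, $p$ is the certificate and $c\in\cc$. The data are regular. By Theorem~\ref{thm:select}, the predictor converges to $\sum_kc_k^*(\tx^\top u_k)_+$, with every $c_k^*>0$. The $u_k$ are distinct unit vectors with $w\ne0$ and $b<0$, so the $L^d$ hyperplanes $H_k$ are distinct. Each is a kink of the limit.

\textbf{Step 4: an open set of inputs.}
Repeat the construction with $L=\lfloor M/(2d(d+1))\rfloor$. Each threshold contributes two inputs, and they lie on the same side of every $H_k$. Near one of them, add $d-1$ inputs with $p_j=0$, so that the resulting group of $d+1$ inputs is affinely independent. There are at most $2dL$ groups. Pad to $M$ inputs as before.

After a small perturbation of all inputs, a small change of $p$ restores the sum $\sum_jp_j\tx_j$ over each group. On a fixed neighborhood of each $u_k$, every group is entirely active or entirely inactive, so $g_p$ is unchanged there. On the rest of the sphere, $|g_p|<1$ by compactness. The contact set is therefore the same, and we choose the labels as in Step~3. \qed

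\end{document}
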